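# BELOW ITS CONVEXITY THRESHOLD, THE CHEN–ZENG RICIAN MODEL IS NP-HARD FOR EVERY NONTRIVIAL FINITE RATIONAL BLUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zeng make the total variation model for blurred images with Rician noise convex by adding a penalty of weight $M\ge M_0\approx0.9366$. We ask whether the model can still be minimized globally with a smaller weight. Normalize the noise level to one, and fix a rational $M\in[0,M_0)$, a positive rational regularization parameter, and a periodic blur whose kernel has finitely many, but at least two, positive rational weights. We prove that minimizing the discrete model on $n$ pixels within an additive error $n^{1-\varepsilon}$ is NP-hard. The observed image is the only input, and its gray values are bounded by a constant depending on the fixed parameters. The result holds for isotropic and anisotropic total variation and includes the MAP model $M=0$. In the anisotropic case it gives a classification: unless P = NP, the model is tractable exactly when $M\ge M_0$ or the kernel is a single point.

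**Key words.** Convexity, deblurring, NP-hardness, Rician noise, total variation.

**AMS subject classifications.** 68Q17, 68U10, 90C26, 90C60

## 1. Introduction

A magnitude MR image records the modulus of a complex signal with Gaussian errors in both components. If $u\ge0$ is the true image and $A$ is a known blur, the observation is
$$f=\sqrt{(Au+\eta_1)^2+\eta_2^2},$$
where $\eta_1,\eta_2$ are independent Gaussian white noises of standard deviation $\sigma$.

Getreuer, Tong and Vese [8] combined the resulting Rician likelihood with total variation (TV). Their maximum a posteriori (MAP) model is the case $M=0$ of
$$\inf_{u\ge0}\int\Big[\frac{(Au)^2}{2\sigma^2}-\log I_0\Big(\frac{fAu}{\sigma^2}\Big)+\frac M\sigma\big(\sqrt{Au}-\sqrt f\big)^2\Big]dx+\gamma\,\mathrm{TV}(u).\tag{1.1}$$
The third term is due to Chen and Zeng [5], who proved that (1.1) is convex when
$$M\ge M_0:=\sup_{t\ge0}h(t),\qquad h(t):=2t^{3/2}(\log I_0)''(t).\tag{1.2}$$
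This term is not part of the likelihood, and in [5] the mean of the restored image has to be corrected afterwards. One would therefore like to take $M$ as small as possible. Is (1.2) just a convenient sufficient condition, or is it what makes global minimization possible?

There are reasons to hope for a smaller weight. The Rician criterion is unimodal and becomes convex after a change of variable [10]. The non-convex denoising problem can be treated directly by a proximal point method [12]. With anisotropic TV and no blur, Ishikawa's minimum cut construction [9] even finds a global minimizer on any prescribed uniform grid of gray levels.

The closest published hardness results we know concern non-convex regularizers. Boykov, Veksler and Zabih [3] treat the Potts energy. Alexeev and Ward [1] treat inverse problems with a truncated quadratic penalty. Chen, Ge, Wang, Wang, Ye and Yin [6] prove strong inapproximability for concave sparsity penalties. In [1, 6] the matrix is part of the input and is built to encode a combinatorial problem. In (1.1), by contrast, the regularizer is convex and $A$ is a convolution fixed by the imaging device.

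The goal of this paper is to show that, in the presence of blur, $M_0$ is the exact boundary of tractability of the discretized model, unless P = NP. Take $\sigma=1$, rational parameters $0\le M<M_0$ and $\gamma>0$, and any finite positive rational kernel with at least two points. Theorem 5.4 states that reaching the minimum on $n$ pixels within $n^{1-\varepsilon}$ is NP-hard, even for bounded data. No symmetry or invertibility of the kernel is assumed. Rationally weighted Gaussian and motion blurs are covered, and so are kernels arbitrarily close to the identity.

The proof creates dark spots with two stable gray values. Each spot pushes slightly on a large flat region, and neighboring regions interact through the blur. We use several familiar ideas: the stability of flat regions [13], expansion around a source condition [4], the encoding of independent sets by two-state variables [2], and interaction through stiff auxiliary variables, as in perturbative gadgets [11]. The new ingredients are Lemmas 4.1 and 4.2, which make the construction work for every kernel and every $\gamma>0$.

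Section 2 reviews the discrete model. Section 3 studies its fidelity term and the tractable cases. Section 4 proves the two lemmas on blurring operators, Section 5 gives the reduction, and Section 6 concludes.

## 2. Review of the Discrete Model

Let $\Omega=\{0,\dots,N-1\}^2$ and $n=N^2$. A *kernel* is a family of positive rationals $k_p$ with sum one, indexed by a finite set $S\subset\mathbb Z^2$. We put $k_p=0$ off $S$ and
$$(Au)_i=\sum_{p\in S}k_pu_{i+p},$$
with indices modulo $N$. The same formula defines $A$ on $\mathbb Z^2$. We call $i$ a *sample* and $i+S$ its *window*.

Write $\mathrm{TV}(u)=\sum_C|\nabla_Cu|$, where $|\cdot|$ is the Euclidean norm and the sum runs over *cells*. For the isotropic TV of [5], the cells are the sets $\{i,i+e_1,i+e_2\}\cap\Omega$, and $\nabla_Cu$ is the vector of forward differences at $i$. For anisotropic TV, the cells are the pairs of adjacent pixels. In both cases the oscillation of $u$ on $C$ is at most $\sqrt2\,|\nabla_Cu|$.

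Dividing $u$ and $f$ by $\sigma$ replaces $\gamma$ by $\gamma\sigma$ and leaves $M$ unchanged, so we take $\sigma=1$. Up to a constant, the energy is
$$E(u)=\sum_{i\in\Omega}g((Au)_i,f_i)+\gamma\,\mathrm{TV}(u),\qquad u\ge0,\tag{2.1}$$
where
$$g(v,f)=\tfrac12(v-f)^2+\lambda(fv)+M(\sqrt v-\sqrt f)^2,\qquad\lambda(t)=t-\log I_0(t)\ge0.$$
A *$\delta$-minimizer* is an image $u\ge0$ with $E(u)\le\min E+\delta$. The kernel and the rational numbers $M\ge0$ and $\gamma>0$ are fixed throughout.

Let $Q=I_1/I_0$. Then $Q'>0$ [5, Lemma 3.6]. The expansions in the proof of [5, Lemma 3.3] give
$$\lambda(t)=O(\log t),\qquad1-Q(t)=O(t^{-1}),\qquad Q'(t)=O(t^{-2})\qquad(t\to\infty).\tag{2.2}$$
With $t=fv>0$, differentiation gives
$$\begin{gathered}g_v=v-fQ(t)+M\big(1-\sqrt{f/v}\big),\qquad g_{vv}=1+\frac{f^2}{2t^{3/2}}\big(M-h(t)\big),\\ g_{vf}=-Q(t)-tQ'(t)-\frac M{2\sqrt t}<0.\end{gathered}\tag{2.3}$$

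## 3. The Rician Fidelity Term

We start with a property of $h$ that was observed numerically in [5]. The proof is a standard use of the Riccati equation for $Q$.

**Lemma 3.1.** *There is $t_0>0$ such that $h'>0$ on $(0,t_0)$ and $h'<0$ on $(t_0,\infty)$.*

*Proof.* Put $y=tQ$ and $z=t^2Q'>0$, and let a dot denote $t\,d/dt$. The equation $Q'=1-Q/t-Q^2$ yields $\dot y=y+z$ and $\dot z=y+z-2yz$. Since $h=2z/\sqrt t$, the derivative $h'$ has the sign of
$$p:=\dot z-z/2=y-z(2y-\tfrac12).$$
At a zero of $p$ we have $y>\frac14$, $z>\frac12$ and $\dot z>0$, so that
$$\dot p=\dot y(1-2z)-\dot z(2y-\tfrac12)<0.$$
Thus $p$ has at most one zero. The claim follows because $h$ is positive and tends to zero at $0$ and at $\infty$. □

Call a minimizer $v$ of a function $W$ on $[0,\infty)$ *nondegenerate* if $v>0$ and $W''(v)>0$, or if $v=0$ and $W'(0)>0$.

**Lemma 3.2.** *Let $M<M_0$ and $\alpha\ge0$. There are $F>3$ and $\mu_*\in\mathbb R$ such that*
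$$W(v)=g(v,F)+\tfrac12\alpha v^2-\mu_*v$$
*has exactly two global minimizers $v_0<v_1$ on $[0,\infty)$. Both are nondegenerate, and $v_0>0$ if $M>0$.*

*Proof.* Put $h_M(t)=(h(t)-M)t^{-3/2}$. By (2.3), $W''(v)$ has the sign of $2(1+\alpha)F^{-2}-h_M(Fv)$.

If $M>0$, Lemma 3.1 shows that $h_M$ is positive exactly on an interval whose endpoints are simple zeros. For large $F$, the function $W''$ therefore has exactly two zeros and the signs $+,-,+$. Moreover $W'(0+)=-\infty$.

If $M=0$, then $h_M=2Q'$ is positive on $[0,\infty)$ and decreases strictly to zero beyond $t_0$. For large $F$, the function $W''$ has exactly one zero and the signs $-,+$.

In both cases $W$ is superlinear and not convex. Choose $\mu_*$ so that an affine piece of its convex envelope is horizontal. There are then at least two global minimizers. An interior minimizer cannot lie where $W''$ is negative or changes sign, and each interval on which $W''>0$ contains at most one. This settles the case $M>0$. For $M=0$ it forces $v_0=0$, and $W''(0)<0$ then implies $W'(0)>0$. □

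At high intensity the fidelity behaves like a square.

**Lemma 3.3.** *Fix $Y>0$. For all large $v$ and all $|r|\le Y$ there is a unique $f>0$ with $g_v(v,f)=r$. Put*
$$b(y)=g(v+y,f)-g(v,f)-ry.$$
*As $v\to\infty$, uniformly in $r$, we have $f=v-r+o(1)$ and $b\to y^2/2$ in $C^2[-Y,Y]$. For large $v$, every tangent to $b$ at a point of $[-Y,Y]$ lies below $b$ on all of $[-v,\infty)$. In particular, $b\ge0$.*

*Proof.* When $v-f$ is bounded, (2.2) and (2.3) give $g_v=v-f+O(1/v)$ and $g_{vv}=1+O(1/v)$. Together with $g_{vf}<0$, this proves existence, uniqueness and convergence.

Since $t^2Q'(t)$ is bounded, there is a constant $v_c$ such that $g(\cdot,f)$ is convex on $[v_c,\infty)$ for every $f$. The tangents in question thus lie below $g(\cdot,f)$ there. On $[0,v_c]$ they are $O(v)$, whereas $g\ge\frac12(f-v_c)^2$. □

### 3.1. The tractable cases

The following consequence of known algorithms is recorded for comparison.

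**Proposition 3.4.** *Suppose that $M\ge M_0$, or that $|S|=1$ and TV is anisotropic. For rational data $0\le f\le B$, a $\delta$-minimizer can be computed in time polynomial in the input length, $B$ and $1/\delta$.*

*Proof.* A minimizer satisfies
$$\tfrac12\|Au-f\|_2^2\le E(0)\le n(B^2/2+MB).$$
Since $u\ge0$, it lies in a box of polynomial size. On this box $E$ is Hölder continuous with exponent $1/2$ and a polynomial constant.

If $M\ge M_0$, we may restrict all pixels to exceed a sufficiently small inverse polynomial. The energy is then convex with a polynomial Lipschitz constant, and the projected subgradient method applies.

In the second case we may restrict the gray values to a uniform grid of polynomial size. By [9], a sum of arbitrary one-pixel terms and convex functions of differences of neighboring labels is minimized by one minimum cut in a graph of polynomial size. □

## 4. Two Properties of Blurring Operators

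From now on $|S|\ge2$. In this section we work on $\mathbb Z^2$. Let $j$ be the lexicographically largest point of $S$.

The lexicographically largest point in the support of a convolution of two nonzero finitely supported functions is the sum of the corresponding points of the factors. In particular, $A$ is injective on finitely supported functions.

The first lemma describes the response to raising the pixel $j$ when the pixels around $S$ are allowed to adjust. The force transmitted to the outside can be made small without being zero.

**Lemma 4.1.** *There is $\alpha\ge0$ with the following property. For every $\eta>0$ there are finite sets $S\subset H\subset K$, with $0\in K$, and a function $\xi$ supported in $K$, such that:*

*(i) $K$ contains all lattice points of its convex hull, and $H$ contains no translate of $S$ other than $S$;*

*(ii) $\xi_j=1/k_j$, $\xi=0$ on $H\setminus\{j\}$, and $\big|\|A\xi\|_2^2-1-\alpha\big|<\eta$;*

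*(iii) $\varphi=A^\top A\xi$ vanishes on $K\setminus H$, and*
$$\sum_{p\notin K}|\varphi_p|<\eta,\qquad c:=\sum_{p\notin K}\varphi_p\ne0.$$

*Proof.* Let $K_l=\{p\in\mathbb Z^2:|p|\le l\operatorname{diam}S\}$, with $l$ so large that $S\subset K_l$. Let $\xi^l$ minimize $\|A\xi\|_2$ among functions supported in $K_l$ with $\xi_j=1/k_j$ and $\xi=0$ on $S\setminus\{j\}$. Since $(A\xi^l)_0=1$, we can write $\|A\xi^l\|_2^2=1+\alpha_l$, where $\alpha_l$ decreases to some $\alpha\ge0$.

The function $\varphi^l=A^\top A\xi^l$ vanishes on $K_l\setminus S$ and outside $K_{l+1}$. On the $O(l)$ points of $K_{l+1}\setminus K_l$ it equals $A^\top(A\xi^l-A\xi^{l+1})$. By orthogonality,
$$\|A\xi^l-A\xi^{l+1}\|_2^2=\alpha_l-\alpha_{l+1}.$$
The Cauchy–Schwarz inequality gives
$$\Big(\sum_{p\notin K_l}|\varphi^l_p|\Big)^2=O\big(l(\alpha_l-\alpha_{l+1})\big).$$
The differences $\alpha_l-\alpha_{l+1}$ are summable, so the right side tends to zero along a subsequence. Take $\xi=\xi^l$ for a large $l$ in that subsequence.

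As $|S|\ge2$, the lexicographically largest point of $\operatorname{supp}\varphi$ exceeds $j$. It is therefore outside $S$, and hence outside $K_l$. Let $p_*$ be a point of $\operatorname{supp}\varphi\setminus K_l$ of least norm, and let $K'=\{p\in\mathbb Z^2:|p|<|p_*|\}$.

If $\sum_{p\notin K'}\varphi_p\ne0$, take $K=K'$ and $H=S$. Otherwise take $K=K'\cup\{p_*\}$ and $H=S\cup\{p_*\}$, which gives $c=-\varphi_{p_*}\ne0$. Property (i) follows from the strict convexity of the disc and from $\operatorname{dist}(p_*,S)>\operatorname{diam}S$. □

The second lemma provides a sparse set of pixels to which any force can be transferred, even when $A$ has no bounded inverse.

**Lemma 4.2.** *For every $R>0$ there are a function $\ell(i)=i_1+wi_2$, with $w\in\mathbb N$, that is injective on $S$, an odd prime $q$, and a $q\mathbb Z^2$-periodic set $D\subset\mathbb Z^2$ with the following properties. The points of $D$ are at distance at least $R$ from each other and from the lines $\ell\in\frac q2\mathbb Z$. Moreover, there are rational-valued functions:*

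*(a) $\rho^p$, for each $p\in\mathbb Z^2$, finitely supported, with $A^\top\rho^p=\delta_p$ off $D$;*

*(b) $\rho^*$, finitely supported, with $\rho^*_0=1$ and $A^\top\rho^*=0$ off $D$;*

*(c) $\pi$, $q\mathbb Z^2$-periodic, with $\pi_0=0$, $A^\top\pi=0$ off $D$, and $A^\top\pi>0$ on $D$.*

*Proof.* Take $w>\max(R,\operatorname{diam}S)$. Then $\ell$ is injective on $S$. Let $t_-<t_+$ be its extreme values there, and put $d=t_+-t_-$. Lattice points on a line $\ell=t$ differ by multiples of $(-w,1)$.

Let $\mathcal M$ be the space of finitely supported rational functions, modulo the span of the functions $A^\top\delta_i$ with $\ell(i)\ne0$. Translation by $(-w,1)$ makes $\mathcal M$ a module over the Noetherian ring $\mathbb Q[X,X^{-1}]$. The functions supported on $\ell=t$ give a cyclic submodule $\mathcal M_t$.

The function $A^\top\delta_i=\sum_pk_p\delta_{i+p}$ has exactly one point of its support on each of its two extreme lines. Solving for that point gives
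$$\mathcal M_t\subset\mathcal M_{t+1}+\dots+\mathcal M_{t+d}\quad(t\ne t_-),\qquad\mathcal M_t\subset\mathcal M_{t-1}+\dots+\mathcal M_{t-d}\quad(t\ne t_+).$$
Using the first inclusion for $t<t_-$ and the second for $t>t_+$, we get $\mathcal M=\mathcal M_{t_-}+\dots+\mathcal M_{t_+}$. Hence $\mathcal M$ is Noetherian. Using instead the first for $t>t_-$ and the second for $t\le t_-$, we see that $\mathcal M$ is generated by the $\mathcal M_t$ with $|t|$ beyond any prescribed bound.

Start with $T=\emptyset$. As long as $\sum_{t\in T}\mathcal M_t\ne\mathcal M$, add to $T$ an integer that enlarges this sum and is at distance at least $2wR$ from $T\cup\{0\}$. The process stops by the ascending chain condition.

Consequently, for each $p$ there is a finitely supported $\rho^p$, vanishing on $\ell=0$, with $A^\top\rho^p=\delta_p$ off $\ell^{-1}(T)$. Put
$$\rho^*=\delta_0-\sum_{p\in S}k_p\rho^p.$$
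This proves (a) and (b) for every $D\supset\ell^{-1}(T)$.

For (c), let $q>|S|$ be a large prime, and consider the operator
$$(\bar Az)(t)=\sum_pk_pz(t+\ell(p))\qquad\text{on }\mathbb Z/q\mathbb Z.$$
A rational linear relation among the $q$th roots of unity has all $q$ coefficients equal. Hence no eigenvalue of $\bar A$ vanishes. Let $z=\bar A^{-1}\delta_0$.

The equations $(\bar Az)(t)=0$ for $1\le t<q$ form a reversible recurrence of order $d$ on $[1+t_-,\,q-1+t_+]$, an interval that covers all residues. Thus $z$ cannot vanish at $d$ consecutive points of this interval. Since the nonzero coefficients of the recurrence are positive, $z$ takes both signs on any $2d$ consecutive points of the interval.

Add to $T$ a point near $q/4$ where $z>0$ and a point near $3q/4$ where $z<0$. There is now a rational function $\bar P$ on $\mathbb Z/q\mathbb Z$, positive on $T$ and zero elsewhere, with $\langle\bar P,z\rangle=0$. Set
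$$D=\ell^{-1}(T+q\mathbb Z),\qquad\pi_i=(\bar A^{-\top}\bar P)(\ell(i)).$$
Then $(A^\top\pi)_i=\bar P(\ell(i))$ and $\pi_0=\langle\bar P,z\rangle=0$. The separation of $D$ holds for large $q$ by the spacing of $T$. □

## 5. The Reduction

Assume $M<M_0$. We reduce from finding a maximum independent set in a planar graph, which is NP-hard by the planar vertex cover theorem of [7].

The following constants do not depend on the graph and are chosen in this order.

1. Take $\alpha$ from Lemma 4.1, and then $F,\mu_*,v_0,v_1$ from Lemma 3.2. Fix a rational $\bar v\in(v_0,v_1)$. Choose $V>v_1$ such that $g_v(v,f)\ge\mu_*+2$ whenever $v\ge V$ and $|f-F|\le2$.
2. Take a small $\eta\in(0,1)$, a rational $\mu$ with $|\mu-\mu_*|<\eta$, and $H,K,\xi,c$ from Lemma 4.1.
3. Take an integer $R_0\ge4$ such that $|p|\le R_0$ on $K$. Apply Lemma 4.2 with $R=100R_0$.
4. Take a large integer $P_0$, and then a large integer $\Lambda$.

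The requirements on $\eta$, $P_0$ and $\Lambda$ will appear below.

### 5.1. Construction of the observed image

Let $G$ be a planar graph with $m$ vertices. By [14], one can compute in polynomial time a weak visibility representation of $G$ on an $O(m)\times O(m)$ grid. The vertices are disjoint parallel segments. The edges are perpendicular segments with disjoint interiors, each meeting only the segments of its two endpoints.

Use grid coordinates $(\nu_1,\nu_2)$, with the edges in the $\nu_1$ direction, and scale the drawing by three. Assign to each vertex the grid points of its segment. Assign the interior grid points of each edge to its endpoint with smaller $\nu_1$.

Let $L$ be a large multiple of $q$. Replace each grid point by the *block* of $L^3$ pixels
$$\nu_1L<\ell(i)-q/2<(\nu_1+1)L,\qquad\nu_2L^2\le i_2<(\nu_2+1)L^2.$$
Its sides on which $\ell$ is constant are called *long*, and the other two *short*.

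The blocks assigned to a vertex $a$ form a connected *zone* $Z_a$. Zones of adjacent vertices share a long side, and zones of nonadjacent vertices do not touch. Enclose the drawing in a grid rectangle with a margin, and regard every unused block of the rectangle as a separate *background zone*. All these zones together form a *pattern*. In each $Z_a$, choose a *site* $i_a\in q\mathbb Z^2$ nearest to the center of one of its blocks.

Place $J$ copies of the pattern in $\Omega$, using translations in $q\mathbb Z^2$, at distance at least $L$ from one another and from the boundary. We can do this with $q\mid N$ and $n\le J\operatorname{poly}(m,L)$. All subsequent choices are the same in each copy.

Color $G$ properly with the six colors $2,\dots,7$, using the greedy algorithm for planar graphs. Define the reference image $u^0=\Lambda\bar u$ as follows.

- On $D$ and on each $i_a+H$, put $\bar u=0$. These pixels are *dark*, and all others are *bright*.
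- On $i_a+(K\setminus H)$, use distinct values $8,9,\dots$ in a fixed order.
- On the rest of $Z_a$, use the color of $a$.
- Everywhere else, put $\bar u=1$.

The dark pixels other than the $i_a+j$ are called *pinned*. By Lemma 4.1(i) and the separation of $D$, the window of every sample other than a site contains a bright pixel.

For each cell $C$, let $\zeta_C$ be the unit vector in the direction of $\nabla_C\bar u$ if this gradient is nonzero. If it is zero and $C$ contains some $i_a+j$, use the direction of $\nabla_C\delta_{i_a+j}$. Otherwise put $\zeta_C=0$. Define
$$\beta_C(u)=|\nabla_Cu|-\zeta_C\cdot\nabla_Cu\ge0.$$

Next we construct a function $r$ such that
$$r_{i_a}=\mu,\qquad P:=A^\top r+\gamma\nabla^\top\zeta\ \ \begin{cases}\ge P_0&\text{on pinned pixels},\\=0&\text{elsewhere}.\end{cases}\tag{5.1}$$
Choose the functions $\rho^p$ compatibly with translations by $q\mathbb Z^2$, and read them modulo $N$. Begin with
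$$\sum_{p\in\Omega}\big(P_01_{\rm pinned}-\gamma\nabla^\top\zeta\big)_p\,\rho^p.$$
This gives the required values of $P$ off $D$. Correct the value at each site by a multiple of a translate of $\rho^*$. For large $L$ these corrections have disjoint supports. Finally, add a fixed large multiple of $\pi$.

The resulting $r$ satisfies (5.1), and it is bounded independently of $G$, $L$, $J$ and $\Lambda$. In a fixed neighborhood of a site, it depends only on the color of the vertex once $L$ is large.

At every sample other than a site, define $f_i$ by
$$g_v((Au^0)_i,f_i)=r_i,\tag{5.2}$$
and let $b_i$ be the corresponding function of Lemma 3.3. That lemma applies for large $\Lambda$, because $(Au^0)_i\ge\Lambda\min_Sk_p$. We may assume that $f_i\ge2$ and $\frac12\le b_i''\le2$ on $[-1,1]$. Once $\Lambda$ is fixed, the $f_i$, and the $b_i'''$ on $[-1,1]$, are uniformly bounded. The values $f_{i_a}$ will be chosen near $F$.

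Write $x=u-u^0$. By (5.1), we have the exact identity
$$E(u)=\text{const}+\sum_{i\text{ site}}\big[g((Au)_i,f_i)-\mu(Au)_i\big]+\sum_{i\text{ not a site}}b_i((Ax)_i)+\gamma\sum_C\beta_C(u)+\langle P,u\rangle.\tag{5.3}$$
Every term after the first sum is nonnegative for $u\ge0$.

### 5.2. The energy near a site

Move a site $i_a$ to the origin. Let $U_a(x)$ be the sum of two groups of terms in (5.3):

- the terms $b_i$ whose windows meet $K$;
- the terms $\gamma\beta_C$ for cells that meet $K$ and satisfy $\nabla_C\bar u\ne0$.

The pixels outside $K$ that occur in these terms form the *collar*. The function $U_a$ depends only on the color of $a$.

As $\Lambda\to\infty$, the cell terms tend to zero in $C^2$ on bounded sets. By Lemma 3.3, $U_a$ tends in the same sense to
$$U_\infty(x)=\tfrac12\sum_{i\ne0,\ (i+S)\cap K\ne\emptyset}(Ax)_i^2.$$

For $(v,y)\in[0,V]\times[-1,1]$, prescribe
$$x_j=v/k_j,\qquad x=0\text{ on }H\setminus\{j\},\qquad x=y\text{ on the collar}.$$
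The form $U_\infty$ is positive definite in the remaining variables, those on $K\setminus H$. Indeed, $A$ is injective on finitely supported functions, and the sample $0$ does not involve these variables. By Lemma 4.1, the minimizer for $y=0$ is $v\xi$. The minimum value has the form
$$\Phi_\infty(v,y)=\tfrac12\alpha'v^2+cvy+\tfrac12\alpha''y^2,\qquad\alpha'=\|A\xi\|_2^2-1\ge0.\tag{5.4}$$

For large $\Lambda$, the implicit function theorem gives a nearby critical point $x^*(v,y)$ of $U_a$ in the same variables. It is smooth in $(v,y)$ and bounded independently of $\Lambda$. Its value $\Phi_a(v,y)$ tends to $\Phi_\infty$ in $C^2$.

With $\mathcal I_0=[0,\bar v]$ and $\mathcal I_1=[\bar v,V]$, define
$$\psi_a^s(y,f)=\min_{v\in\mathcal I_s}\big[g(v,f)-\mu v+\Phi_a(v,y)\big],\qquad s=0,1.$$
The *state* of the site in an image $u$ is $s_a(u)=1$ if $(Au)_{i_a}>\bar v$, and $s_a(u)=0$ otherwise.

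**Lemma 5.1.** *The constants $\eta,P_0,\Lambda$ can be chosen so that, for each color, there is $F_a\in(F-1,F+1)$ with the following properties for all sufficiently small $|y|$ and $|\tau|$.*

*(i) We have*
$$\psi_a^s(y,F_a+\tau)=e_a+c_a^sy+d_a^s\tau+O(y^2+\tau^2),$$
*where $d_a^1<d_a^0$, and $c_a^1-c_a^0$ is nonzero and has the sign of $c$.*

*(ii) For every $u\ge0$, with $v=(Au)_{i_a}$ and $f=F_a+\tau$,*
$$g(v,f)-\mu v+U_a(x)+P_0\sum_{p\in H\setminus\{j\}}u_p\ \ge\ \psi_a^{s_a(u)}(y,f)-\frac\gamma{100}\max_{p\in\rm collar}|x_p-y|.$$

*Proof.* (i) By (5.4), the function $\Phi_a(v,0)-\mu v$ is arbitrarily close to $\frac12\alpha v^2-\mu_*v$ in $C^2[0,V]$, provided $\eta$ is small and then $\Lambda$ is large. The two nondegenerate minima of Lemma 3.2 therefore persist. For $f$ near $F$ and small $y$, each $\mathcal I_s$ contains a unique minimizer $v^s$. It depends smoothly on $(y,f)$, and $v^0<v^1$. If $M=0$, then $v^0$ is identically zero.

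For the unperturbed function, the minimum on $\mathcal I_1$ minus the minimum on $\mathcal I_0$ vanishes at $f=F$. Its derivative there is $g_f(v_1,F)-g_f(v_0,F)<0$. Hence $\psi_a^1(0,\cdot)-\psi_a^0(0,\cdot)$ has a simple zero $F_a$ near $F$.

Taylor's formula gives the expansion, with
$$d_a^s=g_f(v^s,F_a),\qquad c_a^s=\partial_y\Phi_a(v^s,0).$$
The signs follow from $g_{vf}<0$ and from the uniform convergence $\partial_v\partial_y\Phi_a\to c\ne0$.

(ii) Put $\tilde v=\min(v,V)$ and $x^*=x^*(\tilde v,y)$. The tangent property in Lemma 3.3 and the convexity of $\beta_C$ give
$$U_a(x)\ge\Phi_a(\tilde v,y)+\langle\nabla U_a(x^*),x-x^*\rangle.$$
The gradient vanishes on $K\setminus H$. By Lemma 4.1(iii), its $\ell^1$ norm on the collar is at most $V\eta+O(|y|)+o(1)$ as $\Lambda\to\infty$. We make this at most $\gamma/100$.

The pixel $j$ contributes
$$\partial_v\Phi_a(\tilde v,y)\Big(v-\tilde v-\sum_{p\in S\setminus\{j\}}k_pu_p\Big).$$
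For large $\Lambda$, the total coefficient of each pinned value $u_p$ is bounded in terms of the kernel, $K$ and $V$ alone. Take $P_0$ larger than this bound.

Finally, (5.4) gives $\partial_v\Phi_a\ge-1$ for small $y$ and large $\Lambda$. By the choice of $V$,
$$g(v,f)-\mu v\ge g(\tilde v,f)-\mu\tilde v+(v-\tilde v).$$
Adding the inequalities proves (ii), since $\tilde v\in\mathcal I_{s_a(u)}$. □

We put $f_{i_a}=F_a+\tau_a$, with small numbers $\tau_a$ to be chosen.

### 5.3. The energy of a pattern

For a zone $Z$, let $\mathcal C_Z$ be the set of cells consisting of bright pixels of $Z$ outside the sets $i_a+K$. On these cells $\beta_C(u)=|\nabla_Cx|$. Let $Z^\circ$ be the set of bright pixels of $Z$ that are outside the sets $i_a+K$ and at distance more than $R$ from the lines containing the short sides. Let $\omega_Z$ be the oscillation of $x$ on $Z^\circ$.

**Lemma 5.2.** *For large $L$, we have $\omega_Z\le\sqrt2\sum_{C\in\mathcal C_Z}\beta_C(u)$.*

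*Proof.* It suffices to join any two pixels of $Z^\circ$ by a chain of overlapping cells of $\mathcal C_Z$. Call the points of $D$ and the sets $i_a+K$ obstacles. They have radius at most $R_0$, and their centers are at least $100R_0$ from one another and from the long sides.

Suppose that $p\in Z^\circ$ is within $5R_0$ of an obstacle center or of a long side. A linear functional of norm one is larger at $p$ than on that obstacle or side. For $i_a+K$ this follows from Lemma 4.1(i). There is a cell on which this functional is smallest at $p$ and is at least $1/\sqrt2$ larger at another pixel. Move to that pixel, and repeat the step $10R_0$ times. We meet no obstacle or side, and we end more than $5R_0$ from all obstacle centers and sides.

Two pixels with this clearance can be joined by a polygonal path through the centers of successive blocks of $Z$. Divert the path around each obstacle along the circle of radius $3R_0$. The resulting curve stays at least $2R_0\ge8$ from the obstacles and from the boundary of $Z$. A nearest-neighbor lattice path along it gives the required chain. □

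We write $\tilde O(L^\kappa)$ for a quantity bounded in absolute value by $L^\kappa$ times a fixed polynomial in $m$. We always assume that $L$ exceeds a sufficiently large polynomial in $m$.

Fix one pattern. Call a sample *regular* if its window lies in $D\cup\bigcup_ZZ^\circ$. No regular sample is a site or occurs in a function $U_a$. Define the matrix
$$\Gamma_{ZZ'}=\sum_{i\text{ regular}}b_i''(0)\,(A1_{Z^\circ})_i\,(A1_{Z'^\circ})_i,$$
and abbreviate the index $Z_a$ to $a$.

The set $D$ is $100R_0$-separated and $|S|\le9R_0^2$. Hence $|Z^\circ|\ge L^3/2$, and at least $|Z^\circ|/2$ windows lie entirely in $Z^\circ$. Only $\tilde O(L^2)$ windows meet two zones. It follows that
$$\Gamma\succeq\frac{L^3}8\,\mathrm{Id},\qquad\Gamma_{aa}=O(m^2L^3),\qquad\Gamma_{ZZ'}=\tilde O(L^2)\quad(Z\ne Z').\tag{5.5}$$

For distinct nonadjacent vertices, $\Gamma_{ab}=0$. For adjacent vertices, at least $L^2-O(1)$ regular windows straddle a common long side, because $\ell$ is not constant on $S$. Thus
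$$\Gamma_{ab}\ge\tfrac14(\min_Sk_p)^2L^2\qquad\text{if }ab\text{ is an edge}.\tag{5.6}$$

For $s\in\{0,1\}^m$ and $y=(y_Z)$, put
$$\mathcal Q_s(y)=\sum_a\big(e_a+c_a^{s_a}y_a+d_a^{s_a}\tau_a\big)+\tfrac12y^\top\Gamma y.$$
Let $y^s_a=-c_a^{s_a}/\Gamma_{aa}$, let $y_Z^s=0$ on background zones, and define $\mathcal H(s)=\mathcal Q_s(y^s)$. Let $\mathcal E(u)$ be the sum of the nonconstant terms of (5.3) whose window, cell or pixel lies in the pattern.

**Proposition 5.3.** *Assume $\tau_a=\tilde O(L^{-3})$.*

*(i) Every $u\ge0$ satisfies $\mathcal E(u)\ge\mathcal H(s(u))-\tilde O(L^{-5})$.*

*(ii) For every $s$ there is $u\ge0$, equal to $u^0$ outside the vertex zones, with $\mathcal E(u)\le\mathcal H(s)+\tilde O(L^{-5})$.*

*Proof.* (i) For each zone, choose a value $\hat y_Z$ taken by $x$ on $Z^\circ$. Let $y_Z$ be its projection onto $[-\delta_Z,\delta_Z]$, where
$$\delta_Z=\frac\gamma{8|Z^\circ|}=O(L^{-3}).$$
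Put $t_Z=|\hat y_Z-y_Z|$ and $\bar x=\sum_Zy_Z1_{Z^\circ}$. By Lemma 3.3,
$$\sum_{i\text{ regular}}b_i((Ax)_i)\ge\sum_{i\text{ regular}}b_i((A\bar x)_i)+\langle\chi,x-\bar x\rangle,\qquad\chi_p=\sum_{i\text{ regular}}k_{p-i}\,b_i'((A\bar x)_i).\tag{5.7}$$
On $D$ we have $x-\bar x=u\ge0$ and $|\chi_p|\le1$. These terms are absorbed by the part of $\langle P,u\rangle$ on $D$.

Samples whose windows meet two zones contribute only $\tilde O(L^{-1})$ to $\|\chi\|_1$. Since $|b_i'(y)|\le2|y|$ on $[-1,1]$, we obtain
$$\sum_{p\in Z^\circ}|\chi_p|\le2\delta_Z|Z^\circ|+\tilde O(L^{-1})\le\frac\gamma2.$$

Suppose that $\hat y_Z>\delta_Z$. Every regular sample whose window meets no zone but $Z$ then has $b_i'((A\bar x)_i)\ge0$. If its window lies in $Z^\circ$, this derivative is at least $\delta_Z/2$. Therefore
$$\sum_{p\in Z^\circ}\chi_p\ge\frac{|Z^\circ|\delta_Z}4-\tilde O(L^{-1})\ge\frac\gamma{100}.$$
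The case $\hat y_Z<-\delta_Z$ is symmetric, and otherwise $t_Z=0$. In all cases,
$$\sum_{p\in Z^\circ}\chi_p(x_p-y_Z)\ge\frac\gamma{100}t_Z-\frac\gamma2\omega_Z.$$

The collar of $i_a$ lies in $Z_a^\circ$. Thus the loss in Lemma 5.1(ii), applied with $y=y_a$, is at most $\frac\gamma{100}(t_a+\omega_a)$. By Lemma 5.2, the cells of $\mathcal C_Z$ contribute at least $\gamma\omega_Z/\sqrt2$.

The groups of terms just used are disjoint, and all remaining terms are nonnegative. Since $1/\sqrt2>\frac12+\frac1{100}$, addition gives
$$\mathcal E(u)\ge\sum_a\psi_a^{s_a(u)}(y_a,F_a+\tau_a)+\sum_{i\text{ regular}}b_i((A\bar x)_i)=\mathcal Q_{s(u)}(y)+\tilde O(L^{-6}).\tag{5.8}$$
The last equality follows from Lemma 5.1(i) and Taylor's formula for the $\tilde O(L^3)$ functions $b_i$.

The gradient of $\mathcal Q_s$ at $y^s$ is the off-diagonal part of $\Gamma$ applied to $y^s$, so it is $\tilde O(L^{-1})$. By (5.5),
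$$\min\mathcal Q_s\ge\mathcal Q_s(y^s)-4L^{-3}|\nabla\mathcal Q_s(y^s)|^2=\mathcal H(s)-\tilde O(L^{-5}).$$

(ii) Let $v_a$ attain the minimum defining $\psi_a^{s_a}(y_a^s,F_a+\tau_a)$. Put $x=x^*(v_a,y_a^s)$ on $i_a+K$, put $x=y_a^s$ on the other bright pixels of $Z_a$, and put $x=0$ elsewhere. Then $u=u^0+x\ge0$ because $\Lambda$ is large, and $\langle P,u\rangle=0$.

As in (5.8), the sites, the functions $U_a$ and the regular samples contribute $\mathcal H(s)+\tilde O(L^{-6})$.

If $\nabla_C\bar u=0$, then $\beta_C(u)=0$. For a dark cell containing $i_a+j$ this follows from the choice of $\zeta_C$, and on any other such cell $u$ is constant. If $C$ misses the sets $i_a+K$ and $\bar u$ takes exactly two values on it, then $\nabla_Cu$ is a positive multiple of $\nabla_C\bar u$. Again $\beta_C(u)=0$.

Every cell or sample that is still unaccounted for and has a nonzero contribution lies within a bounded distance of a short side. There are $\tilde O(L)$ of them. Each contributes $O(|y^s|^2)=\tilde O(L^{-6})$, since its term is smooth near $x=0$ and vanishes there together with its gradient. □

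### 5.4. Hardness

**Theorem 5.4.** *Fix a kernel as in Section 2 with $|S|\ge2$, rational numbers $0\le M<M_0$ and $\gamma>0$, and either isotropic or anisotropic TV. There is a constant $B$ such that, for every fixed $\varepsilon\in(0,1)$, the following problem is NP-hard: given an image $f$ on $n$ pixels, with $1\le f_i\le B$ and $O(\log n)$ bits per pixel, find an $n^{1-\varepsilon}$-minimizer of (2.1).*

*Proof.* Using $s_a^2=s_a$, expand
$$\mathcal H(s)=\mathcal H(0)+\sum_a\big[\kappa_a+(d_a^1-d_a^0)\tau_a\big]s_a+\sum_{ab\text{ an edge}}\theta_{ab}s_as_b.$$
Here $\kappa_a=\tilde O(L^{-3})$ does not depend on $\tau$, and
$$\theta_{ab}=\frac{\Gamma_{ab}(c_a^1-c_a^0)(c_b^1-c_b^0)}{\Gamma_{aa}\Gamma_{bb}}.$$
By Lemma 5.1(i), (5.5) and (5.6), we have $\theta_{ab}\ge2\theta$, where $\theta=c_0m^{-4}L^{-4}$ for a rational constant $c_0>0$. Choose
$$\tau_a=-\frac{\theta+\kappa_a}{d_a^1-d_a^0}=\tilde O(L^{-3}).$$

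Identify $s$ with a set of vertices, and let $e(s)$ be the number of edges it spans. Then
$$\mathcal H(s)-\mathcal H(0)\ge-\theta\big(|s|-2e(s)\big),$$
with equality when $s$ is independent. Every $s$ contains an independent set of size at least $|s|-e(s)$. Hence the minimizers of $\mathcal H$ are exactly the maximum independent sets, and every other $s$ has $\mathcal H(s)\ge\min\mathcal H+\theta$.

Choose $L$ polynomial in $m$ so that both errors in Proposition 5.3 are at most $\theta/4$. Apply part (ii) in all $J$ copies. For the resulting image, the terms of (5.3) that belong to no pattern vanish, and so
$$\min E\le\text{const}+J(\min\mathcal H+\theta/4).$$
If the states of an image $u\ge0$ form a maximum independent set in none of the copies, part (i) gives
$$E(u)\ge\text{const}+J(\min\mathcal H+3\theta/4)\ge\min E+J\theta/2.$$
Since $n\le J\operatorname{poly}(m)$, we can choose $J$ polynomial in $m$ with $n^{1-\varepsilon}+1<J\theta/2$. Every $(n^{1-\varepsilon}+1)$-minimizer then displays a maximum independent set in some copy. We find one by reading the states in all copies and keeping the largest independent set.

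It remains to compute and round the data. They lie in a fixed interval $[1,B]$, and they can be approximated to $O(\log n)$ digits in polynomial time:

- The $r_i$ are explicit combinations of finitely many fixed algebraic numbers.
- Equation (5.2) is solved by bisection, since $g_{vf}$ is bounded away from zero in the relevant range.
- The numbers $F_a,c_a^s,d_a^s$ form a finite list independent of $G$. They are obtained from the nonsingular analytic equations of Section 5.2 by Newton's method with fixed starting points.
- The entries of $\Gamma$ and the $\tau_a$ are then given by the formulas above.

Round the data within $[1,B]$, with error at most $n^{-2}$. For the exact or the rounded data, an image with $E(u)\le E(0)+n$ satisfies $\sum_i(Au)_i=O(n)$. Since $|g_f(v,f)|=O(1+v)$ for $1\le f\le B$, rounding changes the energy of such an image by $O(1/n)$. For large $n$, an $n^{1-\varepsilon}$-minimizer for the rounded data is therefore an $(n^{1-\varepsilon}+1)$-minimizer for the exact data. □

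The exponent cannot be improved, because the zero image is always an $n(B^2/2+MB)$-minimizer. The dependence of $B$ on $M$ is also unavoidable unless P = NP: by (2.3), for fixed $B$ the energy is convex once $M$ is sufficiently close to $M_0$.

Combining Theorem 5.4 with Proposition 3.4 gives the classification.

**Corollary 5.5.** *Assume P $\ne$ NP. Fix a kernel as in Section 2 and rational numbers $M\ge0$ and $\gamma>0$. Call (2.1) tractable if $\delta$-minimizers can be computed in time polynomial in the input length, $\|f\|_\infty$ and $1/\delta$.*

*(i) With anisotropic TV, the model is tractable if and only if $M\ge M_0$ or $|S|=1$.*

*(ii) With isotropic TV and $|S|\ge2$, the model is tractable if and only if $M\ge M_0$.*

## 6. Conclusion

The constant $M_0$ was introduced in [5] to control the sign of a second derivative. We have shown that, for every fixed finite rational blur other than a shift, it also separates polynomial-time minimization of the discrete model from NP-hardness. For anisotropic TV, the hardness requires both the blur and the non-convex fidelity, since the model is tractable when either is removed.

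These are worst-case results. We have not estimated the constant $B$, and the proof does not address the performance of local methods on typical MR images. The case of isotropic TV with no blur and $M<M_0$ is not decided here.

## References

[1] B. Alexeev and R. Ward, *On the complexity of Mumford–Shah-type regularization, viewed as a relaxed sparsity constraint*, IEEE Trans. Image Process., 19 (2010), pp. 2787–2789.

[2] F. Barahona, *On the computational complexity of Ising spin glass models*, J. Phys. A, 15 (1982), pp. 3241–3253.

[3] Y. Boykov, O. Veksler, and R. Zabih, *Fast approximate energy minimization via graph cuts*, IEEE Trans. Pattern Anal. Mach. Intell., 23 (2001), pp. 1222–1239.

[4] M. Burger and S. Osher, *Convergence rates of convex variational regularization*, Inverse Problems, 20 (2004), pp. 1411–1421.

[5] L. Chen and T. Zeng, *A convex variational model for restoring blurred images with Rician noise*, UCLA CAM Report 13-85.

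[6] Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, and H. Yin, *Strong NP-hardness for sparse optimization with concave penalty functions*, in Proc. ICML, PMLR 70, 2017.

[7] M. R. Garey, D. S. Johnson, and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoret. Comput. Sci., 1 (1976), pp. 237–267.

[8] P. Getreuer, M. Tong, and L. Vese, *A variational model for the restoration of MR images corrupted by blur and Rician noise*, in Advances in Visual Computing, 2011, pp. 686–698.

[9] H. Ishikawa, *Exact optimization for Markov random fields with convex priors*, IEEE Trans. Pattern Anal. Mach. Intell., 25 (2003), pp. 1333–1336.

[10] Q. Jiang, S. Moussaoui, J. Idier, G. Collewet, and M. Xu, *Majorization-minimization algorithms for maximum likelihood estimation of magnetic resonance images*, 2017, HAL hal-02606628.

[11] J. Kempe, A. Kitaev, and O. Regev, *The complexity of the local Hamiltonian problem*, SIAM J. Comput., 35 (2006), pp. 1070–1097.

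[12] A. Martín, E. Schiavi, and S. Segura de León, *On 1-Laplacian elliptic equations modeling magnetic resonance image Rician denoising*, J. Math. Imaging Vision, 57 (2017), pp. 202–224.

[13] M. Nikolova, *Local strong homogeneity of a regularized estimator*, SIAM J. Appl. Math., 61 (2000), pp. 633–658.

[14] R. Tamassia and I. G. Tollis, *A unified approach to visibility representations of planar graphs*, Discrete Comput. Geom., 1 (1986), pp. 321–341.
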